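# Asymptotically Exact Learning Curves for Gaussian Process Regression with Over-Smooth Students

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process 'student' with an infinitely smooth prior can learn a rough 'teacher' very slowly. I determine the asymptotic learning curve, with its constant, for a class of stationary students that includes the RBF and rational quadratic covariance functions. The teacher is of Matérn type, the data are noisy, and the inputs have a continuous positive density on a bounded Lipschitz domain. The student's lengthscale may be fixed or may shrink, as long as it exceeds the spacing of the $n$ examples by a power of $n$. A fixed RBF student learns a teacher of smoothness $\nu$ with error $A(\log\log n/\log n)^{2\nu}$, where $A$ depends on none of her hyperparameters. I then find how much tuning the lengthscale repairs, at fixed amplitude and noise level. For uniform inputs, hold-out validation with clipped predictions comes asymptotically within a factor $4/\pi$ of the Bayes error, for every smoothness and dimension. Maximizing the evidence over a geometric grid of admissible lengthscales loses an explicit, diverging factor.

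## 1 Introduction

Gaussian process (GP) regression is often run with an infinitely smooth prior, although the target has only a few derivatives. Sollich [1] studied such mismatch through an approximation to the learning curve. For periodic one-dimensional inputs he predicted logarithmically slow learning for a radial basis function (RBF) student, and he asked how far hyperparameter tuning could cure this. He later argued, again within an approximation, that evidence maximization removes the slow decay [2]. My aim is to prove exact asymptotic results on both questions.

Rigorous rates are available for students with power-law spectra [3]. For the RBF student, van der Vaart and van Zanten [4] gave upper and lower bounds that are powers of $\log n$. They also showed that a hyperprior on the lengthscale restores the optimal rate up to logarithms. A logarithmic loss is known to be real for related heat kernel priors [5]. I know of no earlier result that gives the asymptotic value of the learning curve for such students.

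Under assumptions (A1)–(A4) below, Theorem 1 shows that
$$\epsilon\sim A\,N^{-2\nu}+\sigma_*^2\,V N^d/n$$
for an explicit frequency scale $N$. Near each input $x$, the student learns the frequencies in a convex set $NB_x$ and discards the rest. The constant $A$ measures what is discarded. Theorems 2 and 3 apply this to lengthscales chosen by validation and by the evidence.

Several ingredients have precedents. Sollich and Williams [6] approximated the RBF student by an ideal low-pass filter, ignoring the boundary. The three regimes below parallel Widom's one-dimensional eigenvalue asymptotics [7], and the scale $\log n/\log\log n$ also governs parameter estimation for a matched RBF model [8]. Local band-limited limits of polynomial spaces were found by Kroó and Lubinsky for special domains, and by Huang for centrally symmetric convex bodies [9]. The sets $B_x$ adapt the Bernstein–Markov metric of approximation theory [10].

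The setting is as follows. The inputs $x^1,\dots,x^n$ are drawn independently from a distribution $\mu$. The outputs are $y^i=\theta_*(x^i)+\zeta^i$, with independent Gaussian noise of variance $\sigma_*^2>0$. The student has covariance function $C$ and assumes a fixed noise variance $\sigma^2>0$. Her prediction and its generalization error are
$$\hat\theta(x)=\sum_i C(x,x^i)(\mathbf K^{-1}\mathbf y)_i,\qquad \epsilon=\mathbb E\,\|\hat\theta-\theta_*\|^2. \tag{1}$$
Here $\mathbf K_{ij}=C(x^i,x^j)+\sigma^2\delta_{ij}$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. The average is over teacher, inputs and noise. I assume throughout:

**(A1)** The input domain $\Omega\subset\mathbb R^d$ is the closure of a bounded open set with Lipschitz boundary. The distribution $\mu$ has a density $p$ that is continuous and positive on $\Omega$, and zero elsewhere.

**(A2)** The teacher is a centred GP with covariance $\int e^{i\omega\cdot(x-x')}S_*(\omega)\,d\omega$. Here $S_*$ is even and integrable, and $S_*(\omega)\sim c_*|\omega|^{-d-2\nu}$ as $|\omega|\to\infty$, with $c_*,\nu>0$.

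**(A3)** The student has $C(x,x')=\int e^{i\omega\cdot(x-x')/l}S(\omega)\,d\omega$. The fixed function $S$ is even, integrable and bounded away from zero on bounded sets. Also $-\log S(\omega)\sim b|\omega|^\gamma$ as $|\omega|\to\infty$, with $b,\gamma>0$.

**(A4)** The lengthscale $l=l_n$ satisfies $n^{-(1-\delta)/d}\le l\le1/\delta$ for some fixed $\delta\in(0,1)$.

All Matérn teachers satisfy (A2). RBF students have $\gamma=2$, and rational quadratic students have $\gamma=1$. Below, $c$ and $L$ denote positive constants that do not depend on $n$ and may change from line to line. Inequalities are meant for large $n$.

## 2 Calculating the learning curves

Define
$$t=\tfrac12\log(nl^d),\qquad N_0=(2t/b)^{1/\gamma}/l,\qquad \beta_n=t/N_0. \tag{2}$$
By (A4), $t$ is of order $\log n$. The frequency $N_0$ is where the student expects the signal to fall below the noise. The length $\beta_n$ decides whether she is sensitive to the shape of $\Omega$. Suppose that $\beta_n\to\beta\in[0,\infty]$, as is always true along a subsequence, and set
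$$N=N_0\quad(\beta<\infty),\qquad N=t/\log\beta_n\quad(\beta=\infty). \tag{3}$$
In every case $N\to\infty$. If $\beta>0$, then $\gamma\ge1$, $N\le Lt$ and $n=e^{2t+o(t)}$. If $\beta=\infty$, then $\gamma>1$.

**The smoothing operator.** For $f(x)=\int e^{i\omega\cdot x}a(\omega)\,d\omega$, put
$$R(f)=\int|a|^2W\,d\omega,\qquad W(\omega)=\sigma^2e^{-2t}/S(l\omega).$$
This is $\sigma^2/n$ times the squared norm in the student's reproducing kernel Hilbert space. Hence $\hat\theta$ minimizes $n^{-1}\sum_i|y^i-f(x^i)|^2+R(f)$. By (A3),
$$\log W(\omega)=2t\big[(1+o(1))(|\omega|/N_0)^\gamma-1+o(1)\big],\qquad \int\frac{d\omega}{W}\le Ln. \tag{4}$$
The first relation holds uniformly on $|\omega|\ge\eta N_0$ for each $\eta>0$, and as an upper bound for all $\omega$. The second gives $\int|a|\le L\sqrt{nR(f)}$.

Let $\mathcal H_n$ be the Hilbert space with norm $|f|_n^2=\|f\|^2+R(f)$. Write $k(x,x')=k_x(x')$ for its reproducing kernel, and $M=\sup_\Omega k(x,x)$. The operator $F\theta=\int\theta(x)k_x\,d\mu(x)$ satisfies $0\le F\le I$ on $L^2(\mu)$. The function $F\theta$ minimizes $\|\theta-f\|^2+R(f)$, and $|F\theta|_n\le\|\theta\|$. For the plane wave $e_\omega(x)=e^{i\omega\cdot x}$, define
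$$r_\omega=e_\omega-Fe_\omega,\qquad \Gamma_\omega=\langle e_\omega,r_\omega\rangle=\min_f\big[\|e_\omega-f\|^2+R(f)\big]\ \ge\ \|r_\omega\|^2. \tag{5}$$

By (A1), every point of $\Omega$ is the vertex of a truncated cone of fixed shape inside $\Omega$. I use three classical inequalities for a polynomial $P$ of degree at most $m$, where $m\ge1$.

- **(P1)** On a convex body, $\sup|P|^2$ is at most $Lm^{2d}$ times the mean of $|P|^2$ (Nikolskii).
- **(P2)** At real points within distance $h$ of $\Omega$, $|P|\le e^{Lm\sqrt h}\sup_\Omega|P|$. This is Chebyshev's growth bound, applied on a line through the centre of a cone.
- **(P3)** On a compact subset of the interior of $\Omega$, $|\nabla P|\le Lm\sup_\Omega|P|$ and $|P|+|\nabla P|/m\le Lm^{d/2}\|P\|$. These follow from Bernstein's inequality and Legendre expansion on cubes.

**Lemma 1.** *On any ball of radius $\min(\beta_n,1)$, each $f\in\mathcal H_n$ is within $|f|_n/n$ of a polynomial of degree at most $Lt$ that depends linearly on $f$. Consequently*
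$$M\le Lt^{2d}\min(\beta_n,1)^{-d}\le n^{1-\delta/2}. \tag{6}$$

*Proof.* By (4), $\int_{|\omega|>LN_0}d\omega/W\le n^{-3}$ for large enough $L$. By Cauchy–Schwarz, these frequencies can be dropped. For the others, the phase of $e_\omega$ varies by $O(t)$ over the ball, so a Taylor polynomial of degree $O(t)$ approximates $e_\omega$ to within $n^{-2}$. Integrating against $a$ proves the first claim. Now apply (P1) to a cone shrunk to fit in the ball. ∎

**Averaging over the training inputs.** On $\mathcal H_n$, let
$$\Sigma=\int k_x\otimes k_x\,d\mu,\qquad \Delta=\frac1n\sum_ik_{x^i}\otimes k_{x^i}-\Sigma.$$
Then $\hat\theta=(I+\Delta)^{-1}n^{-1}\sum_iy^ik_{x^i}$. Since $\|f\|^2\le LnR(f)$, the inverse always has norm at most $Ln$.

The centred summands of $\Delta$ have norm at most $M$ and second moment at most $M\Sigma$, where $\Sigma\le I$ and $\operatorname{tr}\Sigma=\operatorname{tr}F\le M$. Under these conditions, the operator Bernstein inequality [11] gives
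$$\Pr(\|\Delta\|_{\rm op}>\eta)\le L(1+M)e^{-cn\eta^2/M}\qquad(0<\eta\le1).$$
So $\|\Delta\|_{\rm op}\le n^{-\delta/8}$, except with probability $e^{-n^c}$.

Let $\hat e_\omega$ be the prediction from the clean outputs $e_\omega(x^i)$. Applying $I+\Delta$ to $Fe_\omega$ shows that
$$\hat e_\omega-Fe_\omega=(I+\Delta)^{-1}v_\omega,\qquad v_\omega=\frac1n\sum_ir_\omega(x^i)k_{x^i}-\int r_\omega(x)k_x\,d\mu. \tag{7}$$
By independence, $\mathbb E|v_\omega|_n^2\le M\|r_\omega\|^2/n$. Since the prediction is linear in the outputs,
$$\epsilon=\int S_*\,\mathbb E\|e_\omega-\hat e_\omega\|^2d\omega+\frac{\sigma_*^2}{n}\,\mathbb E\|(I+\Delta)^{-1}k_{x^1}\|^2.$$
On the exceptional event, both norms are bounded by a power of $n$, uniformly in $\omega$. Also $\mathbb E\|k_{x^1}\|^2=\operatorname{tr}F^2$ and $\mathbb E|k_{x^1}|_n^2=\operatorname{tr}F$. Therefore
$$\epsilon=(1+o(1))\int S_*\|r_\omega\|^2d\omega+\frac{\sigma_*^2}{n}\big[\operatorname{tr}F^2+o(\operatorname{tr}F)\big]+O(e^{-n^c}). \tag{8}$$
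It remains to understand $F$. In that analysis $n$ can be any large real number.

**The pass band.** Fix an interior point $x$ of $\Omega$. If $\beta=0$, let $B_x$ be the closed unit ball. For $\beta>0$, first define classes of functions $\mathcal A_s$. If $\beta=\infty$, these are the polynomials of degree at most $s$. If $0<\beta<\infty$, they are the entire functions with
$$|f(z)|\le e^{sQ(|\operatorname{Im}z|)},\qquad Q(v)=\max_{0\le r\le1}\big[rv+\beta(1-r^\gamma)\big].$$
Then set
$$B_x=\overline{\operatorname{conv}}\Big\{\lim_j\frac{\nabla f_j(x)}{s_j}:\ s_j\to\infty,\ f_j\in\mathcal A_{s_j}\text{ real on }\mathbb R^d,\ \sup_\Omega|f_j|\le1\Big\}. \tag{9}$$

The classes increase with $s$, are invariant under real translations, and satisfy $\mathcal A_s\mathcal A_{s'}\subset\mathcal A_{s+s'}$. A linear combination or integral of members of $\mathcal A_s$, with total absolute weight $e^m\ge1$, lies in $\mathcal A_{s+Lm}$. For finite $\beta$ this is because $Q\ge\beta$.

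By Cauchy's estimates, a member of $\mathcal A_s$ with $s\ge1$ is within $e^{-s}$ of a polynomial of degree $Ls$ on a fixed complex neighbourhood of $\Omega$. Thus (P1)–(P3) apply to it, up to this approximation error. In particular $B_x$ is bounded.

Put $w_j(x')=(x'_j-x_j)/\operatorname{diam}\Omega$ if $\beta=\infty$, and take the sine of this expression if $\beta<\infty$. Then $w_j\in\mathcal A_L$. The Chebyshev polynomial $T_m$ has coefficients of total absolute size at most $3^m$, and $T_m(w)=\sin(m\arcsin w)$ for $m\equiv1\pmod4$. The functions $\pm T_m(w_j)$ therefore show that the symmetric convex set $B_x$ contains a ball $|\xi|\le\xi_0$. Here $\xi_0\in(0,1)$ is independent of $x$, and may be decreased as needed.

Write $f^\sharp(u)=f(x+u/N)$ for a magnified function. For $h>0$, take $m\equiv1\pmod 4$ with $m\sim hN\operatorname{diam}\Omega$, and define
$$\psi_h=\Big(1-\frac1d\sum_jw_j^2\Big)^m\prod_j\frac{T_m(w_j)}{mw_j}\ \in\ \mathcal A_{LhN},$$
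where $L$ does not depend on $h$. This function has $\psi_h(x)=1$ and $\nabla\psi_h(x)=0$. It concentrates at $x$:
$$\psi_h^\sharp(u)\to\Psi_h(u)=\prod_j\operatorname{sinc}(hu_j),\qquad|\psi_h^\sharp(u)|\le e^{-ch|u|^2/N}\prod_j\min\Big(1,\frac{L}{h|u_j|}\Big). \tag{10}$$
Here $\operatorname{sinc}v=(\sin v)/v$. The limit is locally uniform, and the bound holds for $x+u/N\in\Omega$.

The next lemma says that $\mathcal A_N$ is essentially the class of functions with small penalty.

**Lemma 2.** *Let $\beta>0$.*

*(a) If $s>1$, every real $f$ with $R(f)\le N^{-d}$ is within $e^{-cN}$ on $\Omega$ of a real member of $\mathcal A_{sN}$.*

*(b) If $0<s<1$, there are functions $\chi$ with $|\chi|\le1$ on $\mathbb R^d$ and $\chi^\sharp\to1$ pointwise, such that $R(\chi f)\le e^{-ct}$ for all $f\in\mathcal A_{sN}$ with $\sup_\Omega|f|\le e^N$.*

*Proof for $\beta<\infty$.* Here $t\sim\beta N$. For (a), choose $1<s_1<s$ and remove the frequencies $|\omega|>s_1N$. By (4), this changes $f$ by at most $e^{-ct}$. Cauchy–Schwarz and (4) bound what is left, at $|\operatorname{Im}z|=v$, by
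$$\exp\Big(o(N)+N\max_{0\le r\le s_1}[rv+\beta(1-r^\gamma)]\Big)\le e^{o(N)+s_1NQ(v)}\le e^{sNQ(v)}.$$
For frequencies near zero this uses $\int d\omega/W\le e^{2t+o(t)}$. The first displayed inequality uses $\gamma\ge1$.

For (b), take $\chi(x')=\prod_j\operatorname{sinc}^2(x'_j-x_j)$. Shifting the contour of the Fourier integral shows that the amplitude of $\chi f$ obeys
$$|a(\omega)|\le L\exp\big(sNQ(v)-|\omega|v+Lv\big)\qquad\text{for all }v\ge0.$$
Since $Q(v)=v$ for large $v$, the amplitude vanishes for $|\omega|>sN+L$. Otherwise take $r=\min(1,|\omega|/(sN))$ and $v=\beta\gamma r^{\gamma-1}$. By concavity, $Q(v)=rv+\beta(1-r^\gamma)$. Hence
$$|a|^2W\le\exp\big(2t[s(1-r^\gamma)+(sr)^\gamma-1+o(1)]\big)\le e^{-2(1-s)t+o(t)},$$
and integration proves (b).

*Proof for $\beta=\infty$.* Put $\rho=lN^{1-1/\gamma}$. By (2) and (3), $\rho\to\infty$, $N\log\rho\sim t$ and $N=o(t)$. For (a), Cauchy–Schwarz gives, on the complex ball $|z-x|\le\rho$,
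$$|f(z)|^2\le Ln\int e^{2|\omega|\rho/l}S(\omega)\,d\omega\le ne^{LN}.$$
The Taylor polynomial of degree $\lfloor sN\rfloor$ therefore has error at most $e^{t+o(t)}(L/\rho)^{sN}=e^{-(s-1)t+o(t)}$ on $\Omega$.

For (b), let $m=\lfloor sN\rfloor$ and
$$\chi(x')=\prod_j\operatorname{sinc}^{m+1}\big((x'_j-x_j)/\rho\big). \tag{11}$$
The frequencies of $\chi f$ satisfy $l|\omega|\le LN^{1/\gamma}$, and there $W\le e^{-2t+LN}$. The Taylor coefficients of $f$ at $x$ are at most $e^{LN}$, because $|f|\le e^N$ on a fixed cube around $x$. Using $|v\operatorname{sinc}(v/\rho)|\le\rho$, we get $\int|\chi f|^2dx'\le e^{LN}\rho^{2m+d}=e^{2st+o(t)}$. Plancherel's theorem completes the proof. ∎

Let $PW(B)$ be the space of functions in $L^2(\mathbb R^d)$ whose Fourier transform is supported in $B$. The next two lemmas identify $PW(B_x)$ as the magnified limit of $\mathcal H_n$.

**Lemma 3.** *If $f_n$ is real and $N^d|f_n|_n^2$ is bounded, every subsequence of $f_n^\sharp$ has a further subsequence that converges locally uniformly to a member of $PW(B_x)$.*

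*Proof.* We may assume $N^d|f_n|_n^2\le1$. Fix $s>1$.

First let $\beta=0$, so that $t=o(N)$. By (4), the part of $f_n^\sharp$ with frequencies $|\xi|>s$ tends to zero uniformly and in $L^2$. Multiply the rest by $e^{-|u|^2/N}$ and call the result $G_n$. Before this multiplication, the Fourier amplitude has $L^1$ norm at most $e^{Lt}$.

It follows that $G_n$ is bounded in $L^2$. Indeed, $\|f_n\|$ controls it on $|u|\le cN$, and the Gaussian factor controls it elsewhere. The multiplication convolves the amplitude with a Gaussian proportional to $e^{-N|\xi|^2/4}$. So the transform of $G_n$ tends to zero in $L^1$ and $L^2$ outside the ball of radius $2s-1$. Up to a uniformly small error, $G_n$ is thus a bounded sequence in $PW((2s-1)B_x)$. Such sequences have locally uniform subsequential limits in the same space. Now let $s\downarrow1$. The resulting bound on $|f_n(x)|$ is uniform for $x$ in compact subsets of the interior.

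Next let $\beta>0$. Replace $f_n$ by the function $g_n\in\mathcal A_{sN}$ of Lemma 2(a). By (P3), $g_n^\sharp$ and its gradient are bounded on $|u|\le cN$. A subsequence therefore converges locally uniformly to some $g$, and $g\in L^2$ by Fatou's lemma. By (P1) and (P2), $|g_n|\le e^{O(\sqrt N)}$ within distance $O(1/N)$ of $\Omega$.

For real $\phi\in C_c^\infty(\mathbb R^d)$, define
$$G_n(x')=\psi_h(x')\int g_n(x'-v/N)\phi(v)\,dv\ \in\ \mathcal A_{(s+Lh)N}.$$
These bounds and (10) give
$$\limsup_n\,\sup_\Omega|G_n|\le\|g*\phi\|_\infty,\qquad \nabla G_n(x)/N\to\nabla(g*\phi)(0).$$
Let $\tau(y)=\max_{\xi\in B_x}\xi\cdot y$. Apply definition (9) to a normalized $G_n$, and let $s\downarrow1$ and $h\downarrow0$. This gives
$$|y\cdot\nabla(g*\phi)(0)|\le\tau(y)\|g*\phi\|_\infty.$$
We may replace $\phi$ by its translates and derivatives, so
$$\|(y\cdot\nabla)^j(g*\phi)\|_\infty\le\tau(y)^j\|g*\phi\|_\infty\qquad\text{for all }j.$$
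Along every line $u+\mathbb Ry$, the function $g*\phi$ is thus bounded and of exponential type at most $\tau(y)$. By the Paley–Wiener–Schwartz theorem, its frequencies satisfy $|\xi\cdot y|\le\tau(y)$. Since $\phi$ and $y$ are arbitrary, $g\in PW(B_x)$. ∎

**Lemma 4.** *For each $g$ in a dense subspace of $PW(B_x)$, there are $f_n\in\mathcal H_n$ with $f_n(x)\to g(0)$ and $N^d|f_n|_n^2\to p(x)\int|g|^2$.*

*Proof.* If $\beta=0$, take $g$ with a smooth Fourier transform compactly supported in the open unit ball, and set $f_n^\sharp=g$. Then $N^dR(f_n)\to0$ by (4).

Let $\beta>0$. Say that $\xi$ has *cost at most $s$* if there are functions $E_N\in\mathcal A_{sN+o(N)}$, defined for all large real $N$ and uniformly bounded on $\Omega$, with $E_N(x+u/N)\to e^{i\xi\cdot u}$ for every $u$. Taking products shows that cost is subadditive. Rescaling $N$ shows that it is positively homogeneous.

Let $f\in\mathcal A_s$ be real, with $\sup_\Omega|f|\le1$ and $\xi=\nabla f(x)\ne0$. Write $f(x)=\cos\vartheta$ with $0<\vartheta<\pi$, and put $m=\lfloor N\sin\vartheta\rfloor$. Then $T_m(f^\sharp(u))=\cos(m\vartheta-\xi\cdot u+o(1))$, and likewise for $m-1$. Hence
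$$E_N=\frac{e^{im\vartheta}}{i\sin\vartheta}\big[T_{m-1}(f)-e^{-i\vartheta}T_m(f)\big]$$
satisfies $E_N^\sharp(u)\to e^{i\xi\cdot u}$. So $\xi$ has cost at most $s+L$, with $L$ independent of $f$ and $s$. By (9), the closure of the convex set of frequencies of cost at most one contains $B_x$. That convex set therefore contains the interior of $B_x$.

Now take $\xi\in(1-\eta)B_x$ and $h\le c\eta$. Then $E_N\psi_h\in\mathcal A_{sN}$ for some $s<1$. Its magnified limit is $e^{i\xi\cdot u}\Psi_h(u)$, whose Fourier transform is a multiple of the indicator of the cube $\xi+[-h,h]^d\subset B_x$. As $\eta$, $\xi$ and $h$ vary, these limits span a dense subspace of $PW(B_x)$.

Given $g$ in this span, form the corresponding combination of the $E_N\psi_h$. Multiply it by the function $\chi$ of Lemma 2(b) to obtain $f_n$. Then $N^dR(f_n)\to0$, and $N^d\|f_n\|^2\to p(x)\int|g|^2$ by (10) and dominated convergence. ∎

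**The limiting filter.** The function $f_n=N^{-d}k_x$ minimizes $J_n(f)=N^d|f|_n^2-2\operatorname{Re}f(x)$, and $N^d|f_n|_n^2=f_n(x)$. Lemma 3, applied to a normalized $k_x$, shows that this quantity is bounded.

Let $g$ be a subsequential limit of $f_n^\sharp$, and put $J(g)=p(x)\int|g|^2-2\operatorname{Re}g(0)$. Fatou's lemma and Lemma 4 give
$$J(g)\le\liminf J_n(f_n)\le\limsup J_n(f_n)\le\min_{PW(B_x)}J.$$
So $g$ is the unique minimizer, and $N^d|f_n|_n^2\to g(0)=p(x)\int g^2$. In particular no $L^2$ mass is lost in the limit. Writing out the minimizer, we obtain
$$N^{-d}k(x,x+u/N)\,p(x+u/N)\to(2\pi)^{-d}\int_{B_x}e^{i\xi\cdot u}d\xi, \tag{12}$$
pointwise and in $L^2(du)$.

By Plancherel's theorem, the local gain $m_n(x,\xi)=e^{-iN\xi\cdot x}(Fe_{N\xi})(x)$ tends to $1_{B_x}(\xi)$ in $L^2(d\xi)$, for every interior $x$. It therefore converges in measure for the finite measure $d\mu(x)\,|\xi|^{-d-2\nu}d\xi$ on $|\xi|>\xi_0$. Since $F^2\le F\le I$,
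$$\int|m_n|^2d\mu\le\int m_n\,d\mu\le1\qquad\text{for every }\xi.$$
The outer bound gives weak $L^2$ convergence. The first inequality then gives convergence of the norms, because the limit is an indicator. So the convergence is strong. Substituting $\omega=N\xi$ and using (A2),
$$\int_{|\omega|>\xi_0N}S_*\|r_\omega\|^2d\omega\ \sim\ \int_{|\omega|>\xi_0N}S_*\Gamma_\omega\,d\omega\ \sim\ AN^{-2\nu}, \tag{13}$$
where
$$A=c_*\int_\Omega p(x)\int_{\xi\notin B_x}|\xi|^{-d-2\nu}\,d\xi\,dx\ \in(0,\infty). \tag{14}$$

**Low frequencies.** I next show that
$$\int_{|\omega|\le\xi_0N}S_*\Gamma_\omega\,d\omega=o\big(N^{-2\nu}+N^d/n\big). \tag{15}$$

Let $\beta<\infty$ and $m=\lceil\log n\rceil$. Consider the probability density proportional to $\prod_j\operatorname{sinc}^{2m}(x_j/(2ml\sqrt d))$. Its frequencies lie in $|\omega|\le1/l$, and it has mass $O(1/n)$ outside a ball of radius $Llt$. Convolve it with the indicator of a sufficiently large ball, of radius $O(1+lt)$. The result $\chi$ satisfies $|1-\chi|\le L/n$ on $\Omega$ and $\int\chi^2\le L(1+lt)^d$.

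Use $f=\chi e_\omega$ in (5). On the frequencies of $f$ we have $W\le Le^{-2t}$ if $|\omega|\le1/l$, and $W\le e^{-ct}$ if $|\omega|\le\xi_0N$. Since $\int_{|\omega|>1/l}S_*\le Ll^{2\nu}$, the left side of (15) is at most
$$L(1+lt)^d\big(e^{-2t}+l^{2\nu}e^{-ct}\big).$$
If $lt\ge1$, then $N\le t^L$ and this is $o(N^{-2\nu})$. If $lt<1$, use $e^{-2t}=l^{-d}/n=o(N^d/n)$ and $l^{2\nu}e^{-ct}=o(N^{-2\nu})$.

For $\beta=\infty$, take $\chi$ from (11) with $s=1/2$. On any fixed complex ball, $|\log\chi|\le LN/\rho^2=o(N)$. If $\xi_0$ is small, the Taylor polynomial $P$ of $e_\omega/\chi$ of degree $\lfloor N/2\rfloor$ therefore has error at most $e^{-N/4}$ on $\Omega$. Taking $f=\chi P$ in (5) and using Lemma 2(b) gives $\Gamma_\omega\le e^{-cN}$. This proves (15).

**The noise term.** If $\beta>0$, then (6) shows that $\operatorname{tr}F/n$ and $N^d/n$ are both $o(N^{-2\nu})$. If $\beta=0$, I claim that
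$$\operatorname{tr}F\sim\operatorname{tr}F^2\sim VN^d,\qquad V=|\Omega|\,v_d/(2\pi)^d, \tag{16}$$
where $v_d$ is the volume of the unit ball.

Fatou's lemma and (12) give $\liminf N^{-d}\operatorname{tr}F^2\ge V$. Since $\operatorname{tr}F^2\le\operatorname{tr}F=\int k(x,x)\,d\mu$, it suffices to bound this last integral from above. On compact subsets of the interior, use (12) at $u=0$ and the uniform bound from the proof of Lemma 3.

Over a closed boundary layer $E$, the integral is the squared Hilbert–Schmidt norm of the restriction map $\mathcal H_n\to L^2(E,\mu)$. This map is a contraction. Cover $E$ by balls of radius $\beta_n\to0$. By Lemma 1, the map is within Hilbert–Schmidt distance $1/n$ of one whose rank is at most
$$L(|E|+o(1))(t/\beta_n)^d=L(|E|+o(1))N^d.$$
Its squared Hilbert–Schmidt norm is therefore at most this rank plus $n^{-2}$. Letting the layer shrink proves (16).

Inserting (13), (15) and (16) into (8) gives the main result.

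**Theorem 1.** *Assume (A1)–(A4) and $\beta_n\to\beta\in[0,\infty]$. With $N$, $A$ and $V$ given by (3), (14) and (16),*
$$\epsilon=(1+o(1))\Big(A\,N^{-2\nu}+\sigma_*^2\,V\,\frac{N^d}{n}\Big). \tag{17}$$

## 3 Examples

**A fixed student.** If $l$ is fixed, the second term in (17) is negligible, and $\epsilon\sim AN^{-2\nu}$. There are three cases.

| Student | $N$, asymptotically | $B_x$ depends on |
|---|---|---|
| $\gamma<1$ | $(b^{-1}\log n)^{1/\gamma}/l$ | nothing (unit ball) |
| $\gamma=1$ | $(\log n)/(bl)$ | $x$, $\Omega$ and $bl$ |
| $\gamma>1$ | $\dfrac{\gamma}{2(\gamma-1)}\dfrac{\log n}{\log\log n}$ | $x$ and $\Omega$ only |

For the RBF student, therefore,
$$\epsilon\sim A\Big(\frac{\log\log n}{\log n}\Big)^{2\nu}. \tag{18}$$
The constant does not involve her lengthscale, her amplitude or either noise level. The cutoff $N_0$ suggested by the periodic model of [1] would instead give an error of order $l^{2\nu}(\log n)^{-\nu}$. So the predicted logarithmic decay is correct, but removing periodicity changes its power and eliminates the dependence on $l$.

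If $\Omega$ is a convex body symmetric about the origin, with polar body $\Omega^\circ$, the band for $\beta=\infty$ is explicit:
$$B_x=\operatorname{conv}\big\{a/\sqrt{1-(a\cdot x)^2}:\ a\in\Omega^\circ\big\}.$$
The polynomials $T_m(a\cdot x')$ give the inclusion $\supset$, after an arbitrarily small shrinking of $a$ if necessary. The reverse inclusion is Sarantopoulos's inscribed ellipse argument (see [10]). If $(a\cdot x)^2+(a\cdot y)^2\le1$ for all $a\in\Omega^\circ$, then the ellipse $x\cos\vartheta+y\sin\vartheta$ lies in $\Omega$. Bernstein's inequality on it gives $|y\cdot\nabla P(x)|\le\deg P\,\sup_\Omega|P|$.

For $\Omega=[0,1]$, the band is $|\xi|\le[x(1-x)]^{-1/2}$. With uniform inputs,
$$A=\frac{c_*\,\Gamma(\nu+1)^2}{\nu\,\Gamma(2\nu+2)},$$
where $\Gamma(\cdot)$ is the gamma function. The Ornstein–Uhlenbeck teacher of lengthscale $l_*$ has $\nu=1/2$ and $A=1/(4l_*)$. This agrees with the semicircle law for polynomial approximation of Brownian motion [12]. The MB2 teacher of [1] has $\nu=3/2$ and $A=1/(32l_*^3)$.

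**Tuning by validation.** Put $\alpha=d/(d+2\nu)$. When $\beta=0$, the constant (14) equals $A_0=c_*dv_d/(2\nu)$. The leading term of (17) then has its minimum $\epsilon_{\rm opt}$ at $N=N_*$, where
$$N_*^{d+2\nu}=\frac{(2\pi)^dc_*n}{\sigma_*^2|\Omega|},\qquad\epsilon_{\rm opt}=\frac{A_0N_*^{-2\nu}}{\alpha}=\frac{\sigma_*^2VN_*^d}{(1-\alpha)\,n}. \tag{19}$$
The corresponding lengthscale satisfies (A4) for any $\delta<1-\alpha$. Since $\beta>0$ gives only logarithmic decay, no lengthscale sequence obeying (A4) does asymptotically better. Note that $\epsilon_{\rm opt}\propto n^{\alpha-1}$, with no logarithmic factor.

To compare this with the Bayes error, let the inputs be uniform. Let $\Lambda_i^*$ be the teacher's eigenvalues with respect to $\mu$. The bound of Opper and Vivarelli [13] states that
$$\epsilon_{\rm Bayes}\ge\sum_i\varphi(\Lambda_i^*),\qquad\varphi(\Lambda)=\frac{\Lambda}{1+n\Lambda/\sigma_*^2}.$$
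Take a complete eigenbasis $\phi_i$, orthonormal in $L^2(\Omega,dx)$, with unitary Fourier transforms $\hat\phi_i$. Then $\Lambda_i^*$ is the mean of $(2\pi)^dS_*/|\Omega|$ under the probability density $|\hat\phi_i|^2$. Also $\sum_i|\hat\phi_i|^2=|\Omega|/(2\pi)^d$. Since $\varphi$ is concave, Jensen's inequality (Berezin's argument) and Fatou's lemma give
$$\epsilon_{\rm Bayes}\ge\frac{|\Omega|}{(2\pi)^d}\int\varphi\Big(\frac{(2\pi)^dS_*}{|\Omega|}\Big)d\omega\ge(1-o(1))\,\frac{\sigma_*^2VN_*^d}{n}\,\frac{\pi\alpha}{\sin\pi\alpha}. \tag{20}$$

The student can reach (19) without knowing the teacher. She holds out $m=\lceil n/\log n\rceil$ examples and trains on the rest with each of $l=1,\frac12,\dots,\frac1n$. She clips each prediction to $[-\log n,\log n]$ and keeps the one with the smallest held-out squared error. Call her generalization error $\epsilon_{\rm val}$.

I use the hold-out inequality of [14, Theorem 7.1]. If the outputs and $n$ candidate predictors are bounded by $Y$, then for any $\eta>0$ the selected predictor has mean error at most $1+\eta$ times that of the best candidate, plus $L_\eta Y^2(1+\log n)/m$.

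The teacher has continuous paths. By Gaussian concentration, $\sup_\Omega|\theta_*|$ and all $|\zeta^i|$ are at most $\log n$, except with probability $o(n^{-2})$. Given this event and $\theta_*$, the examples are still independent and identically distributed, with regression function $\theta_*$, and clipping cannot increase any error. So the inequality applies with $Y=2\log n$. Its remainder is $O(n^{-1}\log^4n)=o(\epsilon_{\rm opt})$. By Cauchy–Schwarz, the exceptional event also contributes $o(\epsilon_{\rm opt})$.

One of the candidates has $N\sim N_*$. Theorem 1, (19), (20) and the inequality $\sin\pi\alpha\le4\alpha(1-\alpha)$ now give:

**Theorem 2.** *Under (A1)–(A3), the validated student has $\epsilon_{\rm val}\le(1+o(1))\epsilon_{\rm opt}$. If the inputs are uniform on $\Omega$, then*
$$\limsup_{n\to\infty}\frac{\epsilon_{\rm val}}{\epsilon_{\rm Bayes}}\le\frac{\sin\pi\alpha}{\pi\alpha(1-\alpha)}\le\frac4\pi.$$

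**Tuning by the evidence.** Return to a general density $p$. Fix $q>1$ and $0<\delta<1-\alpha$. The student now maximizes the evidence over the lengthscales $l=q^{-j}$ in $[n^{-(1-\delta)/d},1]$, keeping $S$ and $\sigma^2$ fixed.

Write $\mathbf y=\boldsymbol\theta+\boldsymbol\zeta$ for signal plus noise. Let $\mathbf H=\mathbf I-\sigma^2\mathbf K^{-1}$, so that $0\le\mathbf H\le\mathbf I$. Up to a term independent of $l$, minus twice the log evidence is
$$\mathcal E=D+\sigma^{-2}\big[G+2\boldsymbol\zeta^{\rm T}(\mathbf I-\mathbf H)\boldsymbol\theta-\boldsymbol\zeta^{\rm T}\mathbf H\boldsymbol\zeta\big], \tag{21}$$
where $D=\log\det(\mathbf K/\sigma^2)\ge0$ and $G=\boldsymbol\theta^{\rm T}(\mathbf I-\mathbf H)\boldsymbol\theta\ge0$.

I estimate these terms in turn. Call an event *typical* if it fails with probability $O(n^{-c})$. The grid has $O(\log n)$ points, so typical events hold simultaneously on it with probability tending to one.

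*The determinant.* Let $\Lambda_i$ be the student's eigenvalues, and let $F(n')$ be the smoothing operator at sample size $n'$ and the same $l$. Define
$$D_0=\sum_i\log(1+n\Lambda_i/\sigma^2)=\int_0^n\operatorname{tr}F(n')\,\frac{dn'}{n'}.$$
Suppose $\beta=0$. The range $n'<l^{-d}$ contributes at most $Ll^{-d}=o(N^d)$, since $\operatorname{tr}F(n')\le Ln'$. Elsewhere write $n'l^d=e^{2vt}$. For fixed $v\in(0,1]$, equation (16) gives $\operatorname{tr}F(n')\sim VN^dv^{d/\gamma}$. Monotonicity in $n'$ justifies dominated convergence, so
$$D_0\sim\frac{2\gamma}{d+\gamma}\,V\,t\,N^d. \tag{22}$$

In every regime, $D-D_0=\log\det(I+\Delta)$. When $\|\Delta\|_{\rm op}\le\frac12$, this differs from $\operatorname{tr}\Delta$ by at most $\operatorname{tr}\Delta^2$. Both $\mathbb E(\operatorname{tr}\Delta)^2$ and $\mathbb E\operatorname{tr}\Delta^2$ are at most $M\operatorname{tr}F/n$. Typically, then, $|D-D_0|\le1+\operatorname{tr}F$.

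*The noise terms.* The same estimates show that, typically,
$$\operatorname{tr}\mathbf H=\operatorname{tr}[(I+\Delta)^{-1}(\Sigma+\Delta)]\le L(1+\operatorname{tr}F).$$
Gaussian tail bounds then give, typically,
$$\boldsymbol\zeta^{\rm T}\mathbf H\boldsymbol\zeta\le L(\operatorname{tr}F+\log n),\qquad|\boldsymbol\zeta^{\rm T}(\mathbf I-\mathbf H)\boldsymbol\theta|\le L\sqrt{G\log n}. \tag{23}$$

*The signal term.* Given the inputs, $G$ has mean $\bar G=n\int S_*\hat\Gamma_\omega\,d\omega$. Here $\hat\Gamma_\omega$ is the minimum in (5) with $\mu$ replaced by the empirical distribution. In particular $\mathbb E\hat\Gamma_\omega\le\Gamma_\omega$. By (7),
$$\hat\Gamma_\omega=\frac1n\sum_i|r_\omega(x^i)|^2+R(Fe_\omega)-\langle v_\omega,(I+\Delta)^{-1}v_\omega\rangle_n.$$
Integrate this against $S_*$ over $|\omega|>\xi_0N$. Since $|r_\omega|\le1+\sqrt M$ on $\Omega$, the first term then has variance at most $L(1+M)N^{-4\nu}/n$. The last term is controlled by $\mathbb E|v_\omega|_n^2\le M/n$. So (6) and (13) give, typically,
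$$\int_{|\omega|>\xi_0N}S_*\hat\Gamma_\omega\,d\omega\sim AN^{-2\nu},\qquad\bar G\ge c\,n\,(N_0+t)^{-2\nu}. \tag{24}$$
The lower bound is uniform over the grid, because every sequence of lengthscales has a subsequence along which $\beta_n$ converges.

Split the teacher into independent parts with frequencies below and above $\xi_0N$. Let $C_{\rm hi}$ be the covariance of the high part $\theta_{\rm hi}$. By (A2) and Plancherel's theorem,
$$C_{\rm hi}(x,x)\le LN^{-2\nu},\qquad\iint C_{\rm hi}^2\,d\mu\,d\mu\le LN^{-d-4\nu}. \tag{25}$$
Evaluated on $\theta_{\rm hi}$, the form $G$ has conditional variance at most $2\sum_{ij}C_{\rm hi}(x^i,x^j)^2$. By (25), the mean of this is $o(n^2N^{-4\nu})$. Evaluated on the low part, $G$ has mean $o(nN^{-2\nu}+N^d)$ by (15). Thus $G\sim AnN^{-2\nu}$ in probability whenever $N=O(N_*)$.

*Locating the maximum.* Take any deterministic sequence with $N$ of order $(n/\log n)^{1/(d+2\nu)}$. Then $\beta=0$ and $2t\sim(1-\alpha)\log n$. The estimates above give $\mathcal E\sim\Phi(N)$ in probability, where
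$$\Phi(N)=\frac{(1-\alpha)\gamma}{d+\gamma}\,VN^d\log n+\frac{A_0\,n}{\sigma^2}\,N^{-2\nu}.$$
This function is minimized at
$$N_E=N_*\,\kappa_n^{-1/(d+2\nu)},\qquad\kappa_n=\frac{\sigma^2}{\sigma_*^2}\,\frac{(1-\alpha)\gamma}{d+\gamma}\,\log n. \tag{26}$$
Let $l_E$ be the lengthscale with $N_0=N_E$. At the grid point nearest to $l_E$, we have $\mathcal E\le L\Phi(N_E)$ with probability tending to one. We must exclude the points more than $j_0$ steps away, for a large fixed $j_0$.

For shorter lengthscales, $\beta=0$ and $N\ge cq^{j_0}N_E$. Equations (21)–(23) typically give $\mathcal E\ge cq^{j_0d}\Phi(N_E)$, which excludes these points.

For a lengthscale $j\ge j_0$ steps longer, $N_0\le Lq^{-j}N_E$. Also $\operatorname{tr}F\le LN_E^d$, by (6) and (16). Typically, therefore,
$$\mathcal E\ge G/(2\sigma^2)-o(\Phi(N_E)).$$
Given the inputs, $G$ is a nonnegative Gaussian quadratic form, so $\mathbb Ee^{-\lambda G}\le(1+2\lambda\bar G)^{-1/2}$ for $\lambda>0$. Markov's inequality with $\lambda=1/(2\eta\bar G)$ yields $\Pr(G\le\eta\bar G)\le\sqrt{e\eta}$. By (24), this grid point has $\mathcal E\le L\Phi(N_E)$ with probability $O(q^{-j\nu}+n^{-c})$. The sum over the grid points with $j\ge j_0$ is $O(q^{-j_0\nu})+o(1)$.

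Only boundedly many grid points remain. On them $N/N_E\sim l_E/l$, and $\Phi(N)/\Phi(N_E)$ is a fixed, strictly convex function of $\log(N/N_E)$. Letting $j_0\to\infty$, we conclude that the selected $N$ is within a factor $q+o(1)$ of $N_E$, with probability tending to one.

*The resulting error.* At each remaining grid point, $N^d/n=o(N^{-2\nu})$. By (7), (15) and (16), $\theta_*-\hat\theta$ differs from $(I-F)\theta_{\rm hi}$ by a function of mean squared norm $o(N^{-2\nu})$. By (13) and (25), $\|(I-F)\theta_{\rm hi}\|^2$ has mean $(A_0+o(1))N^{-2\nu}$ and variance $O(N^{-d-4\nu})$. Hence $\|\hat\theta-\theta_*\|^2\sim A_0N^{-2\nu}$ in probability, simultaneously at these points. Together with (19) and (26), this proves:

**Theorem 3.** *Assume (A1)–(A3), and fix $q>1$ and $0<\delta<1-\alpha$. Let the lengthscale maximize the evidence over the powers of $q$ in $[n^{-(1-\delta)/d},1]$, with $S$ and $\sigma^2$ fixed. Then for every $\eta>0$, with probability tending to one,*
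$$q^{-2\nu}-\eta\ \le\ \frac{\|\hat\theta-\theta_*\|^2}{\alpha\,\kappa_n^{1-\alpha}\,\epsilon_{\rm opt}}\ \le\ q^{2\nu}+\eta.$$

The ratio of this error to $\epsilon_{\rm opt}$ grows as $(\log n)^{2\nu/(2\nu+d)}$, even when $\sigma^2=\sigma_*^2$. Its ratio to the Bayes error therefore diverges too. The cause is visible in (22). The evidence charges of order $\log n$ for each learned frequency, whereas the noise that such a frequency admits costs only a constant.

To summarize, an over-smooth student acts as a sharp filter whose pass band can depend on position and on the whole input domain, and this determines her learning curve (17). At a fixed lengthscale, learning is logarithmically slow. For uniform inputs, validating the lengthscale brings the asymptotic error within 28% of the Bayes error, while choosing it by the evidence leaves an unbounded gap. These are limits as $n\to\infty$, and the iterated logarithm in (18) suggests that this particular limit is approached slowly. Finite-sample corrections, and joint tuning of amplitude, noise level and lengthscale, are not treated here.
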